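# Selfish Information Gathering over Noisy Links: Tight Bounds on the Cost of Equilibrium Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who hold correlated information often build their own network in order to share it. Alaa, Ahuja and van der Schaar modeled this as a game in which benefits depend on joint entropy. They assumed that a link carries unlimited information, and left the case of noisy, capacity-constrained links open. We analyze that case when agents have concave benefits and can buy any amount of two-way capacity at symmetric per-unit prices. We compare the link expenditure of an equilibrium with that of the cheapest network on which any code could give every agent as much information. Our main result is that, for metric prices and $k$ distinct benefit functions, the worst-case Price of Stability in this sense is exactly $2k$. The upper bound holds for any number of agents and any joint distribution of their information. For a common benefit function the triangle inequality is not needed, and one pass of myopic link adjustments reaches an exact Nash equilibrium that lies on a minimum spanning tree and meets the bound. For metric prices, every equilibrium of an $N$-agent game is within a factor $4(1+\ln N)$, and this order of growth is tight.

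**Index Terms.** Network formation, information networks, correlated sources, network coding, price of stability, price of anarchy.

## I. Introduction

Sensors, vehicles and mobile devices obtain much of their information from one another, over links that they set up and pay for. These links are noisy, and their capacity has a price. This paper asks whether self-interested agents build such a network at a cost close to a planner's.

### A. Motivation

If links are unlimited, an agent learns everything that is known in its component. With limited capacity, two connected agents can know different amounts, and cycles become useful. The value of a link then depends both on distant bottlenecks and on how much of its traffic the receiver already knows.

The benchmark is also more demanding. A planner can combine distributed compression with network coding, so that one transmission is new to many agents who each know something different. A selfish agent ignores this when it buys a link. It is therefore not evident that any equilibrium comes close to the planner's cost.

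### B. Related Works

Bala and Goyal [2] introduced unilateral link formation with two-way flow. Pure equilibria of that model can fail to exist when link costs are heterogeneous [3]. Alaa, Ahuja and van der Schaar [1] replaced the additive benefit by joint entropy, and proposed in their Section VI that links be treated as noisy channels. We take up this proposal, with capacity as the decision variable. Links of variable strength appear in [4], [5], where benefits are computed from the strength of paths.

Two earlier games are closest to ours. Echzell et al. [6] let agents with identical integer budgets buy capacity to maximize flow. They prove a Price of Stability of 1 and a Price of Anarchy of at most 2, but their model has neither sources nor pair-dependent prices. Ramamoorthy et al. [7] study correlated sources on a given directed network with shared costs, and show that correlation can make Wardrop equilibria inefficient. There, every terminal must recover all the sources.

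We use several known ideas. Our coding theorem adapts the random coding arguments of [8]–[10]. In centralized design, Goemans and Williamson [11] obtain a factor 2 from spanning tree edges for cut requirements that decrease as the set grows. This is the form the planner's problem takes when all agents have the same fixed demand. Goemans and Bertsimas [12] give a guarantee that is linear in the number of distinct connectivity demands. Neither work concerns incentives, and in our game even agents with the same benefit function choose different amounts of information. We also use reverse deletion [13], moats [14], the random partitions of [15], [16] as an analytical device in the manner of [17], and a nearest-neighbor construction from [18].

### C. Summary of contributions

We first show that one code gives all agents their cut-set bounds simultaneously (Theorem 1). This determines the payoffs. We then characterize the Nash equilibria (NE) by cut conditions (Proposition 1). Throughout, prices are linear and symmetric, and benefits are concave.

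For a common benefit function, a trimming process that visits each link once ends at an NE that costs at most twice the planner's network (Theorem 3). If that function is strictly concave, the lowest information level in the network is the same in every NE, and we give a formula for it (Theorem 2).

Our main result is Theorem 4. For metric prices and $k$ benefit functions, some NE costs at most $2k$ times the planner's network, and there are games whose only NE comes arbitrarily close to this factor. Theorem 5 shows that the worst factor over all NE is $\Theta(\log N)$ for metric prices.

These bounds concern the cost of delivering the information that agents obtain. They do not bound the welfare ratio used in [1], which free riding can make of order $N$ (Section IV-B).

Section II presents the model. Sections III and IV treat homogeneous and heterogeneous benefits. Section V lists open questions, and Section VI concludes. Proofs are in the appendices.

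## II. Basic Model

### A. Information model

Let $\mathcal N=\{1,\dots,N\}$ be the set of agents. The tuple $(X_1,\dots,X_N)$ has an arbitrary distribution on finite alphabets. It is drawn $n$ times independently, and agent $i$ observes the block $X_i^n$. Write $H(S)$ for the joint entropy of $(X_i)_{i\in S}$. The function $H$ is nondecreasing and submodular [21].

A *link* is an unordered pair of agents. A *network* $y$ assigns a capacity $y_{ij}\ge0$ to each link, with the following meaning. The link $ij$ consists of two discrete memoryless channels, one in each direction, each of Shannon capacity $R_{ij}>0$. Each may be used at most $ny_{ij}/R_{ij}$ times. The channel noises are independent of one another and of the sources.

A *code* fixes an order for the channel uses, and makes each input a function of the sender's block and of what the sender has received so far. Let $V_i$ consist of $X_i^n$ and all outputs received by $i$. Write $y(\delta S)=\sum_{u\in S,\,v\notin S}y_{uv}$.

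**Definition 1 (Information level).** The *value* of a set $S$ and the *level* of an agent $i$ are
$$\phi_y(S)=H(S)+y(\delta S),\qquad h_i(y)=\min_{S\ni i}\phi_y(S).\tag{1}$$
A set that attains this minimum is *tight* for $i$.

Note that $H(\{i\})\le h_i\le H(\mathcal N)$.

**Theorem 1 (Operational meaning of levels).** *Every code satisfies $I(X_{\mathcal N}^n;V_i)\le nh_i(y)$ for all $i$. For every $\epsilon>0$ and all large $n$, there is a single code with $I(X_{\mathcal N}^n;V_i)\ge n(h_i(y)-\epsilon)$ for all $i$.*

*Proof.* See Appendix A. ∎

Thus, once the network is built, the agents have no conflict over which code to run. If all links of positive capacity are sufficiently wide, $h_i$ is the joint entropy of the component of $i$, as in [1].

### B. Network formation game

A unit of capacity on the link $ij$ costs $c_{ij}=c_{ji}>0$, and we set $c_{ii}=0$. Prices are *metric* if they satisfy the triangle inequality. Agent $i$ buys an amount $g_{ij}\ge0$ on each of its links. The resulting network is $y_{ij}=g_{ij}+g_{ji}$, and the utility of $i$ is
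$$u_i(\mathbf g)=f_i\big(h_i(y)\big)-\sum_{j\ne i}c_{ij}g_{ij}.\tag{2}$$
The benefit $f_i:[0,\infty)\to\mathbb R$ is nondecreasing and concave, with finite slope at $0$. Its right and left derivatives are denoted by $f_i^+$ and $f_i^-$.

Agents with the same benefit function form a *type*, and $k$ is the number of types. Agents of one type may hold different information and face different prices. The model of [1] has one type.

### C. Stability concept and network efficiency

An NE is a pure profile at which no agent gains by changing its purchases. The expenditure on a network is $C(y)=\sum_e c_ey_e$. We say that $y'$ *covers* $y$ if $h_i(y')\ge h_i(y)$ for all $i$.

**Definition 2 (Cost ratio).** Let $C^*(y)$ be the least expenditure on a network that covers $y$. The *cost ratio* of an NE with network $y$ is $C(y)/C^*(y)$, where $0/0=1$. The *Price of Stability* (PoS) and *Price of Anarchy* (PoA) of a game are the infimum and supremum of this ratio over its NE.

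By Theorem 1, the benchmark $C^*$ allows the planner any topology and any code. If all agents reach the level $H(\mathcal N)$ in every NE, then $C^*$ is simply the minimum cost of informing everyone fully.

## III. Nash Equilibrium Analysis for Homogeneous Benefits

In this section all agents have the same benefit $f$, except in Proposition 1 and Lemma 1, which hold for arbitrary benefits. Define the *demand* at price $t$ by
$$\tau(t)=\inf\{h\ge0: f^+(h)\le t\}\in[0,\infty].$$
The function $\tau$ is nonincreasing, and $h<\tau(t)$ if and only if $f^+(h)>t$.

### A. Motivating example with three agents: does selfishness waste capacity?

Agents 1 and 2 hold independent fair bits, and agent 3 holds both bits. Let $f(h)=2h$, $c_{13}=c_{23}=1$ and $c_{12}=1+\epsilon$, with $0<\epsilon<1$.

Agent 3 buys nothing. Since $h_1=\min\{2,\,1+y_{12}+y_{13}\}$, agent 1 regards its two links as perfect substitutes and never buys the dearer one. The same holds for agent 2. In the unique NE, each buys one unit to agent 3, for a total of 2.

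A planner informs both agents with one unit on the link $12$, at cost $1+\epsilon$. The loss arises because a buyer ignores what flows in the opposite direction. We will see that, with a common benefit, the best equilibrium never loses more than this factor of 2.

### B. Characterization of the NE

The function $\phi_y$ is submodular. If $S$ and $T$ are tight for $i$, then $S\cap T$ and $S\cup T$ contain $i$ and their values sum to at most $2h_i$. Hence *the tight sets of an agent are closed under union and intersection*. This remains true for any submodular function in place of $\phi_y$.

Given a profile, let $p_i$ be the highest price at which $i$ buys, with $p_i=0$ if it buys nothing. Put
$$\lambda_i=\max\{p_i,f_i^+(h_i)\},\qquad q_i(t)=\sum_{j:\,c_{ij}>t}g_{ij}.$$
The expenditure of $i$ equals $\int_0^\infty q_i(t)\,dt$.

**Definition 3 (Bottleneck).** A *$t$-bottleneck* of $i$ is a set that is tight for $i$, contains every $j$ with $c_{ij}\le t$, and contains no $j$ with $c_{ij}>t$ and $g_{ij}>0$.

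**Proposition 1 (Equilibrium conditions).** *For arbitrary benefits, a profile is an NE if and only if every agent $i$ satisfies the following.*

*(a) If $p_i>0$, then $h_i>0$ and $f_i^-(h_i)\ge p_i$.*

*(b) Agent $i$ has a $t$-bottleneck for every $t\in[0,\lambda_i)$.*

*Proof.* See Appendix B. ∎

In words, an agent pays a high price only after it has exhausted all of its cheaper partners. A first consequence is an invariant of the set of equilibria. Let $c(S)$ be the lowest price of a link that leaves $S$, and set $\tau(c(\mathcal N))=0$.

**Theorem 2 (Information floor).** *If the agents have a common, strictly concave benefit, then every NE satisfies*
$$\min_i h_i=\min_{\emptyset\ne S\subseteq\mathcal N}\max\{H(S),\tau(c(S))\}.$$

*Proof.* See Appendix C. ∎

Under this hypothesis, either every NE informs everyone fully or none does. This differs from the mixed region of [1], where connected and empty equilibria can coexist.

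### C. Equilibrium efficiency analysis

The next lemma is the basis of all our upper bounds on cost ratios. It shows that agents who lie in one another's bottlenecks do not duplicate their expensive purchases.

**Lemma 1.** *Consider any profile, a number $t\ge0$, and sets $Q\subseteq U\subseteq\mathcal N$. Suppose that each $i\in Q$ with $q_i(t)>0$ has a $t$-bottleneck that contains $U$. Then every $y'$ that covers $y$ satisfies*
$$\sum_{i\in Q}q_i(t)\le y'(\delta U).$$

*Proof.* See Appendix D. ∎

We now describe the **trimming process**. Initially every link has infinite capacity. The links are visited once each, in order of nonincreasing price. When $e$ is visited, let $J$ be the common level of its endpoints, and let $z_v$ be the level that the endpoint $v$ would have without $e$. The capacity of $e$ is set to
$$\Big(\min\{J,\tau(c_e)\}-\min_v z_v\Big)^+,\tag{3}$$
and an endpoint with the smaller $z_v$ pays for it.

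Each step is myopic and involves two agents. The amount (3) is optimal for the payer when all other links are held fixed, and the other endpoint wants no more. Later steps may remove capacity on which this decision relied. Nevertheless, no decision has to be revised.

**Theorem 3 (Self-organization).** *Let the benefit be common and the prices symmetric, but not necessarily metric. The trimming process ends at a profile with the following properties.*

*(i) It is an NE.*

*(ii) Its links of positive capacity lie in a minimum spanning tree.*

*(iii) For every $t\ge0$ and every $y'$ that covers its network $y$, we have $\sum_{c_e>t}y_e\le2\sum_{c_e>t}y'_e$. In particular, its cost ratio is at most 2.*

*Proof.* See Appendix E. ∎

The example above shows that the factor 2 is best possible. Given oracles for $H$ and $\tau$, the process requires $O(N^2)$ submodular minimizations, each with the unvisited links contracted. It therefore runs in polynomial time [19].

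If all entropies and all finite demands $\tau(c_e)$ are multiples of a number $R$, then so are the amounts (3). In that case the outcome is also an NE when capacity is sold only in lots of size $R$.

## IV. Nash Equilibrium Analysis for Heterogeneous Benefits

### A. Existence of an efficient NE

With several types, an agent who trims a link can cut off information that another agent values more highly, so the argument for Theorem 3 no longer applies. Instead, we let each type trim its own links. It takes as given the purchases of the other types, and also the capacity that its own purchases provide to them. A fixed point makes these assumptions consistent.

**Theorem 4 (The worst-case Price of Stability is $2k$).**

*(i) Every game with symmetric prices has an NE. If prices are metric, there is an NE in which each type spends at most $2C^*(y)$. Hence $\mathrm{PoS}\le2k$.*

*(ii) Let $k\ge1$ and $b\ge2$ be integers with $b^k\ge3$, and let $0<\epsilon<1$. There is a game with metric prices, $k$ types, linear benefits and $2b^k-1$ agents whose unique NE has cost ratio at least $2k(1-1/b)(1-\epsilon)$.*

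*Consequently, the supremum of the PoS over games with metric prices and $k$ types is exactly $2k$.*

*Proof.* See Appendix F. ∎

Thus neither the size of the population nor the redundancy of its information can force a large ratio when there are few types. In the example behind (ii), one coded ring would serve all agents, but each type spends almost twice the price of that ring on links of its own.

### B. Equilibrium efficiency analysis

We next bound all equilibria, independently of the number of types.

**Theorem 5 (Price of Anarchy).**

*(i) For metric prices and arbitrary benefits, $\mathrm{PoA}\le4(1+\ln N)$.*

*(ii) If prices are ultrametric, and in particular if they are all equal, then $\mathrm{PoA}\le2$.*

*(iii) For infinitely many $N$, there is a game with one type, one informed agent and Euclidean prices in the plane for which $\mathrm{PoA}\ge\frac12(\log_2N-1)$.*

*Proof.* See Appendix G. ∎

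With $b=2$, Theorem 4(ii) gives $\mathrm{PoS}\ge(1-\epsilon)(\log_2(N+1)-1)$. So, when the number of types is unrestricted, the worst-case PoS and PoA for metric prices are both $\Theta(\log N)$.

Theorem 5(i) has no counterpart for the all-or-nothing links of [1]. Place $N$ agents with independent information and steep benefits at equal spacing on a line. In that model, the star paid for by an end agent is an NE, and it costs $N/2$ times as much as the path.

A small cost ratio does not mean that agents gather the socially optimal amount of information. Let $f(h)=h$, and place $N-1$ uninformed agents at price $\epsilon/N$ from one another and at price $1+\epsilon$ from an agent who holds one bit. Nobody links to the informed agent, so equilibrium welfare $\sum_iu_i$ is 1. A planner attains at least $N-1-2\epsilon$.

For equal prices, however, there is a welfare guarantee of the kind introduced in [20].

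**Proposition 2.** *Suppose all prices equal $c$. For arbitrary benefits, the welfare of every NE is at least the optimal welfare of the same game with price $2c$.*

*Proof.* See Appendix H. ∎

## V. Future Work and Extensions

**1. Independent sources.** The construction for Theorem 4(ii) uses strongly redundant information. We do not know the exact PoS when the sources are independent.

**2. Other benefits and costs.** As in [1], we value information by its amount. An agent below the level $H(\mathcal N)$ may be unable to decode any other agent's source. Benefits based on distortion, and fixed charges for opening a link, are outside our results.

**3. Dynamics and production.** The trimming process has a prescribed starting point and order. Convergence from arbitrary networks remains open, as does the joint choice of capacity and information production.

## VI. Conclusions

We studied agents with concave benefits who buy capacity on noisy links in order to gather correlated information. For linear metric prices, some equilibrium delivers its information at no more than $2k$ times the planner's cost, and every equilibrium does so within a factor $O(\log N)$. The first bound is exact and the second has the right order. With a common benefit, an equilibrium that meets the factor 2 is reached by adjusting each link once.

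## Appendix A: Proof of Theorem 1

*Converse.* Fix $S\ni i$. Represent each channel output as a function of the input and an independent noise variable. Let $W$ collect the noise variables of the channels inside $S$. Let $(A_l,Y_l)$, for $l=1,\dots,r$, be the inputs and outputs of the channel uses that enter $S$, in time order.

Then $V_i$ is a function of $(X_S^n,W,Y^r)$, and $(X_{\mathcal N}^n,W,Y^{l-1})\to A_l\to Y_l$ is a Markov chain. By the chain rule,
$$I(X_{\mathcal N}^n;V_i)\le nH(S)+\sum_l I(A_l;Y_l)\le n\phi_y(S).$$

*Achievability.* Choose $\eta\in(0,1)$ and an integer $L>N$ such that $\gamma=(1-\eta)(1-N/L)$ satisfies $(1-\gamma)H(\mathcal N)<\epsilon$. There are $L$ rounds. In each round, $u$ sends $v$ a message of $\lfloor n(1-\eta)y_{uv}/L\rfloor$ bits. By the channel coding theorem, all messages can be delivered with maximal error probability tending to zero. We first analyze error-free delivery.

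The *view* of an agent is its block together with the messages it has received. Let each message be an independent, uniformly random function of the sender's view at the start of the round.

Fix two source realizations $x$ and $x'$. Let $S_l$ be the set of agents whose views under $x$ and $x'$ agree after round $l$. Then $S_0\supseteq\dots\supseteq S_L$, and $S_0=\{u:x_u=x'_u\}$.

Consider a particular chain with $i\in S_L$. At least $L-N$ rounds have $S_l=S_{l-1}$. In each such round, all messages entering $S_l$ coincide although their senders' views differ. Moreover, $y(\delta S_l)\ge h_i-H(S_l)\ge h_i-H(S_0)$. For large $n$, the probability of this chain is therefore at most
$$2^{LN^2}\,2^{-n\gamma(h_i-H(S_0))^+}\le2^{-n(h_i-H(S_0)-\epsilon)}.$$

Let $x$ be jointly $\epsilon$-typical. At most $2^{n(H(\mathcal N)-H(S_0)+2\epsilon)}$ typical realizations agree with $x$ on $S_0$ [21], and there are at most $(L+2)^N$ chains. So the expected number of typical realizations that give $i$ the same final view as $x$ is at most $(L+2)^N2^{n(H(\mathcal N)-h_i+3\epsilon)}$.

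Apply Markov's inequality and a union bound over $i$, and then fix a choice of the functions that is at least as good as the average. Each agent $i$ can now form a list of at most $2^{n(H(\mathcal N)-h_i+4\epsilon)}$ realizations that contains $X_{\mathcal N}^n$ with probability tending to one. Channel errors change this probability by $o(1)$. Fano's inequality for lists gives $H(X_{\mathcal N}^n\mid V_i)\le n(H(\mathcal N)-h_i+5\epsilon)$ for all $i$ and large $n$. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. ∎

## Appendix B: Proof of Proposition 1

*Sufficiency.* Let $i$ deviate to purchases $g'_{ij}$, with corresponding quantities $h'_i$ and $q'_i(t)$. For $t<\lambda_i$, evaluating (1) at a $t$-bottleneck $T$ gives
$$h_i'-h_i\le\sum_{j\notin T}(g'_{ij}-g_{ij})\le q'_i(t)-q_i(t).$$
Integrate over $[0,\lambda_i)$. Since $q_i(t)=0$ for $t\ge\lambda_i$, the change in expenditure is at least $\lambda_i(h'_i-h_i)$.

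By (a) and the definition of $\lambda_i$, this number is a supergradient of $f_i$ at $h_i$. The change in benefit is therefore at most $\lambda_i(h'_i-h_i)$, and the deviation is not profitable.

*Necessity.* Suppose $p_i>0$. If $h_i=0$, then $i$ gains by buying nothing. Otherwise, reducing a purchase of price $p_i$ by a small $\epsilon$ lowers $h_i$ by at most $\epsilon$. So $f_i(h_i)-f_i(h_i-\epsilon)\ge p_i\epsilon$, which gives (a).

For (b), first let $t<p_i$. Take $j$ with $c_{ij}>t$ and $g_{ij}>0$, and take $l$ with $c_{il}\le t$. Move a small amount of capacity from $ij$ to $il$, or discard it if $l=i$. This saves money, so it must lower $h_i$. Hence it lowers the value of some tight set $S_{jl}$, which must contain $l$ but not $j$. The set $\bigcup_l\bigcap_jS_{jl}$ is a $t$-bottleneck.

Now let $p_i\le t<f_i^+(h_i)$. Each $l$ with $c_{il}\le t$ lies in some tight set of $i$. Otherwise a small additional purchase $\epsilon$ on $il$ would raise $h_i$ by $\epsilon$ and be profitable. The union of all tight sets of $i$ is thus a $t$-bottleneck. ∎

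## Appendix C: Proof of Theorem 2

Take any nonempty $S$. If no capacity leaves $S$, its members have level at most $H(S)$. Otherwise some agent $a$ has $p_a\ge c(S)$. Proposition 1(a) and strict concavity give $f^+(h)>c(S)$ for all $h<h_a$, so $h_a\le\tau(c(S))$. This proves "$\le$".

Conversely, let $i$ have the lowest level, and let $S$ be its largest tight set. Then $H(S)\le h_i$, and we are done if $S=\mathcal N$.

Otherwise, let $ab$ be a cheapest link with $a\in S$ and $b\notin S$. We have $h_i\le h_a\le\phi_y(S)=h_i$, so $S$ is tight for $a$. If a tight set of $a$ contained $b$, its union with $S$ would be a larger tight set of $i$. So $a$ has no $c_{ab}$-bottleneck. Proposition 1(b) gives $f^+(h_a)\le\lambda_a\le c(S)$, that is, $h_i\ge\tau(c(S))$. ∎

## Appendix D: Proof of Lemma 1

Let $B=\{i\in Q:q_i(t)>0\}$, which we may assume is nonempty. For $i\in B$, let $T_i\supseteq U$ be the given bottleneck. For $i,j\in B$ we have $j\in T_i$, so $h_j\le h_i$. Thus all members of $B$ have the same level $h$, and every $T_i$ is tight for each of them.

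It follows that $T=\bigcap_{i\in B}T_i$ has value $h$ and contains $U$. Every purchase counted in some $q_i(t)$ with $i\in B$ goes from $T$ to its complement. Therefore
$$\sum_{i\in Q}q_i(t)\le y(\delta T)=h-H(T)\le h-H(U)\le y'(\delta U).$$
The last inequality holds because $U$ contains an agent whose level under $y'$ is at least $h$. ∎

## Appendix E: Proof of Theorem 3

We analyze a more general process, which is also needed for Theorem 4.

Let $\mathcal A$ be a set of agents with a common benefit $f$ and demand $\tau$. Let $\psi$ be a finite, nonnegative, submodular function on the subsets of $\mathcal N$. List the links that have an endpoint in $\mathcal A$ as $e_1,\dots,e_M$, in a fixed order of nonincreasing price. The numbers $\tau_m=\tau(c_{e_m})$ are then nondecreasing.

Say that a link *exits* $S$ if one endpoint is in $S\cap\mathcal A$ and the other is outside $S$. For $x\in[0,\infty]^M$, put
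$$\Phi_x(S)=\psi(S)+\sum_{e\text{ exits }S}x_e .$$
This function is submodular, since the sum is the cut function of a directed graph. In this appendix, levels, tight sets and bottlenecks refer to $\Phi_x$.

Start from $x\equiv\infty$. At step $m$, let $J$ be the least value of a set that contains both endpoints of $e_m$. For each endpoint $v\in\mathcal A$, let $z_v$ be its level when $x_{e_m}=0$. Define $x_{e_m}$ by (3), with the minimum taken over the endpoints in $\mathcal A$, and charge it to an endpoint that attains this minimum.

**Lemma 2.** *The output $x$ lies in $[0,\psi(\mathcal N)]^M$ and depends continuously on $\psi$. At the output, every $i\in\mathcal A$ satisfies condition (a) of Proposition 1. Moreover, for every $t\in[0,\lambda_i)$, it has a $t$-bottleneck that no link of price at most $t$ exits.*

*Proof.* Write $\Phi^m$ and $h_i^m$ for values and levels after step $m$, and $h_i=h_i^M$. Call a set *$m$-closed* if none of $e_{m+1},\dots,e_M$ exits it.

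No link exits $\mathcal N$, so all levels, and all amounts (3), lie in $[0,\psi(\mathcal N)]$. Consequently, $\Phi^m(S)$ is finite exactly when $S$ is $m$-closed, and the value of such a set does not change after step $m$.

The numbers $J$ and $z_v$ are minima over families of sets that do not depend on $\psi$. Each term is $\psi(S)$ plus a sum of earlier outputs. Continuity follows by induction on $m$.

*Step 1: levels are preserved up to the current demand.* Fix $m$ and put $\theta=\min\{J,\tau_m\}$. If $x_{e_m}=s$, an endpoint $v\in\mathcal A$ has level $\min\{J,z_v+s\}$. To see this, separate the sets containing $v$ according to whether they contain the other endpoint. In particular, $h_v^m\ge\theta$.

We claim that $h_i^m\ge\min\{h_i^{m-1},\tau_m\}$ for every agent $i$. Only sets that $e_m$ exits change their value at step $m$. Let $T\ni i$ be such a set, and let $v$ be the endpoint of $e_m$ in $T\cap\mathcal A$.

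If $J\ge\tau_m$, then $\Phi^m(T)\ge h^m_v\ge\tau_m$.

If $J<\tau_m$, let $S$ attain $J$. Then $\Phi^m(S\cap T)\ge h_v^m\ge J=\Phi^m(S)$. By submodularity, and since $S\cup T$ contains both endpoints,
$$\Phi^m(T)\ge\Phi^m(S\cup T)=\Phi^{m-1}(S\cup T)\ge h_i^{m-1}.$$

This proves the claim. Levels never rise and the $\tau_m$ never fall, so applying the claim at steps $m,\dots,M$ gives
$$\min\{h_i,\tau_m\}=\min\{h_i^m,\tau_m\}=\min\{h_i^{m-1},\tau_m\}.\tag{4}$$

*Step 2: each purchase leaves a tight set of its buyer.* Suppose that $a$ pays for $x_{e_m}>0$. Then $0\le z_a<\theta\le J$. A set $T_m$ that attains $z_a$ is therefore $m$-closed and omits the other endpoint. From step $m$ on, its value is $z_a+x_{e_m}=\theta$.

Since $h_a^m\ge\theta$ and $\tau_m\ge\theta$, equation (4) gives $h_a\ge\theta$. So $T_m$ is tight for $a$ at the end, and
$$0<h_a=\theta\le\tau(c_{e_m}).$$
Thus $f^+(h)>c_{e_m}$ for all $h<h_a$, and hence $f^-(h_a)\ge c_{e_m}$. This proves (a).

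*Step 3: bottlenecks.* Let $i\in\mathcal A$. If a set contains $i$ and no link of price at most $t$ exits it, then it contains every $j$ with $c_{ij}\le t$.

Suppose $t<p_i$. Intersect the sets $T_m$ over all purchases of $i$ with price above $t$. The intersection is tight for $i$ and omits the other endpoint of each such purchase. Links of price at most $t$ come later in the order than all these purchases. So they exit none of these sets $T_m$, and they do not exit the intersection.

Suppose instead that $p_i\le t<f^+(h_i)$, so that $h_i<\tau(t)$. Let $m$ be the number of listed links with price above $t$. Then $h_i=h_i^m$. This is trivial if $m=M$, and otherwise it follows from (4), because $h_i<\tau(t)\le\tau_{m+1}$. A set that attains $h_i^m$ is $m$-closed and remains tight, so it is the required bottleneck. ∎

To prove Theorem 3, take $\mathcal A=\mathcal N$ and $\psi=H$. Then $\Phi_x=\phi_x$, and the process is that of Section III-C. Part (i) follows from Lemma 2 and Proposition 1.

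If $y_{e_m}>0$, the set $T_m$ shows that the endpoints of $e_m$ are not connected by $e_{m+1},\dots,e_M$. Kruskal's algorithm, scanning $e_M,\dots,e_1$, therefore selects $e_m$. This proves (ii).

For (iii), let $Q$ be a component of the graph of links with price at most $t$. For each $i\in Q$ with $q_i(t)>0$, the bottleneck from Lemma 2 contains $Q$. Apply Lemma 1 with $U=Q$, and sum over the components:
$$\sum_{c_e>t}y_e=\sum_iq_i(t)\le\sum_Qy'(\delta Q)\le2\sum_{c_e>t}y'_e.$$
Integrating over $t$ gives $C(y)\le2C(y')$. ∎

## Appendix F: Proof of Theorem 4

*Part (i): existence.* Let $\mathcal A_1,\dots,\mathcal A_k$ be the types. For each type $\sigma$ and each link $e$ with an endpoint in $\mathcal A_\sigma$, introduce a variable $x_e^\sigma\in[0,H(\mathcal N)]$. Set $x_e^\sigma=0$ for all other links. Define $y=\sum_\sigma x^\sigma$ and
$$\psi^\sigma(S)=H(S)+\sum_{u\in S,\ v\notin S}\big(y_{uv}-\mathbf 1[u\in\mathcal A_\sigma]\,x^\sigma_{uv}\big).$$
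The sum is a directed cut function with nonnegative weights. Hence $\psi^\sigma$ is nonnegative and submodular, it is continuous in the variables, and $\psi^\sigma(\mathcal N)=H(\mathcal N)$.

Map $(x^\sigma)_\sigma$ to the outputs of the $k$ processes of Appendix E with data $(\mathcal A_\sigma,\psi^\sigma)$. By Lemma 2, this is a continuous map of a cube into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, charge each $x_e^\sigma$ to the agent selected by process $\sigma$. This defines a profile whose network is $y$. The final value function of process $\sigma$ is
$$\psi^\sigma(S)+\sum_{u\in S\cap\mathcal A_\sigma,\ v\notin S}x^\sigma_{uv}=\phi_y(S).$$
So the conclusions of Lemma 2 hold for the true levels and tight sets of every agent. By Proposition 1, the profile is an NE.

*Part (i): cost.* Let prices be metric, and let $y'$ cover $y$. Fix a type $\mathcal A$ and a number $t\ge0$. Join two members of $\mathcal A$ if their price is at most $t$. For each component $Q$ of this graph, define
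$$U_Q=\{u\in\mathcal N:\ c_{ua}\le t/2\text{ for some }a\in Q\}.$$
By the triangle inequality, these sets are disjoint.

Let $i\in Q$ have $q_i(t)>0$. No link of price at most $t$ exits its bottleneck from Lemma 2. That bottleneck therefore contains $Q$, and hence also $U_Q$. Lemma 1 gives
$$\sum_{i\in\mathcal A}q_i(t)\le\sum_Qy'(\delta U_Q).\tag{5}$$

Fix a link $uv$. Let $r_u$ and $r_v$ be the distances from $u$ and $v$ to $\mathcal A$, and put $t^*=r_u+c_{uv}+r_v$. The triangle inequality gives $t^*\ge2\max\{r_u,r_v\}$.

If $t<2r_u$, then $u$ lies in no set $U_Q$, and likewise for $v$. If $t\ge t^*$, the members of $\mathcal A$ nearest to $u$ and to $v$ lie in the same component $Q$, and both $u$ and $v$ lie in $U_Q$. So the coefficient of $y'_{uv}$ in (5) is at most
$$\mathbf 1[2r_u\le t<t^*]+\mathbf 1[2r_v\le t<t^*].$$
Its integral is at most $2t^*-2r_u-2r_v=2c_{uv}$. Integrating (5), the type spends at most $2C(y')$.

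*Part (ii): construction.* Take a cycle with vertices $0,\dots,L-1$ and edges of length 1, where $L=b^k$. Call the nonzero vertices *clients*. A client has *rank* $j$ if $b^j$ is the largest power of $b$ that divides it. For $j=0,\dots,k-1$, there are $(b-1)b^{k-j-1}$ clients of rank $j$.

Attach to each client of rank $j$ its own *supplier*, by a pendant edge of length $(1-\epsilon)b^j$. Prices are shortest-path distances in this graph. A client of rank $j$ and its supplier both have benefit $(1-\epsilon/2)b^jh$. Agent 0 has the benefit of rank $k-1$. There are thus $k$ types and $2L-1$ agents.

List the clients as $v_1,\dots,v_{L-1}$ in order of nondecreasing rank, and let $s_m$ be the supplier of $v_m$. Let $Z_1,\dots,Z_{L-1}$ be independent fair bits. Client $v_m$ holds $Z_1,\dots,Z_{m-1}$, supplier $s_m$ holds $Z_1,\dots,Z_m$, and agent 0 holds all the bits.

*Part (ii): uniqueness.* Consider any NE. Agent 0 buys nothing. If $v_m$ has rank $j$, then it, agent 0 and all later clients are at multiples of $b^j$. So agent 0 and all later pairs $\{v_{m'},s_{m'}\}$ are at distance at least $b^j$ from $v_m$ and $s_m$. By Proposition 1(a), neither $v_m$ nor $s_m$ buys a link to them.

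We show by downward induction on $m$ that the only purchase by $\{v_m,s_m\}$ is one unit on $v_ms_m$, paid for by $v_m$. Assume this for all later pairs, and let $P$ be the union of the first $m$ pairs.

No capacity leaves $P$, so $\phi_y(P)=m$. The supplier $s_m$ has level $m$ without any link, and therefore buys nothing. Earlier pairs buy no link to $s_m$. Writing $a=g_{v_ms_m}$, the set $P\setminus\{s_m\}$ thus has value $m-1+a$. Hence
$$h_{v_m}\le m-1+\min\{1,a\}.$$
The link to $s_m$ alone attains this level, so $v_m$ buys nothing else. Its marginal benefit exceeds the price of that link, so $a=1$. This completes the induction. An NE exists by part (i), so this profile is the unique NE.

*Part (ii): cost.* In this NE, both $v_m$ and $s_m$ have level $m$. The expenditure is
$$\sum_{j=0}^{k-1}(b-1)b^{k-j-1}(1-\epsilon)b^j=k(1-1/b)(1-\epsilon)L.$$

Let $y'$ put capacity $1/2$ on each edge of the cycle, at a total cost of $L/2$. A set that contains $v_m$ either contains agent 0 or cuts at least two edges of the cycle. In both cases its value is at least $m$. The suppliers and agent 0 reach their equilibrium levels without any link. So $y'$ covers the equilibrium network, and the bound follows. Letting $b\to\infty$ and $\epsilon\to0$ gives the supremum $2k$. ∎

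## Appendix G: Proof of Theorem 5

Fix an NE and a network $y'$ that covers it. Suppose that $Q$ has diameter at most $t$. By Proposition 1, each $i\in Q$ with $q_i(t)>0$ has a $t$-bottleneck, and this bottleneck contains $Q$. By Lemma 1, every partition $\mathcal P_t$ of $\mathcal N$ into sets of diameter at most $t$ satisfies
$$\sum_iq_i(t)\le\sum_{Q\in\mathcal P_t}y'(\delta Q)=2\sum_{uv\text{ separated by }\mathcal P_t}y'_{uv}.\tag{6}$$

*Part (i).* We use the partitions of [15], [16]. Order the agents uniformly at random. For each $t$, assign $u$ to the first agent $z$ with $c_{zu}\le t/2$, and group the agents by their assignment. Each group has diameter at most $t$.

Fix a link $uv$, and put $\alpha_z=\min\{c_{zu},c_{zv}\}$ and $\beta_z=\max\{c_{zu},c_{zv}\}$. Suppose that $u$ and $v$ are separated at $t$, and let $z$ be the first agent with $\alpha_z\le t/2$. Then $t$ lies in $[2\alpha_z,2\beta_z)$, an interval of length at most $2c_{uv}$. Also, $z$ precedes every other $z'$ with $\alpha_{z'}\le\alpha_z$.

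For the agent with the $r$-th smallest $\alpha_z$, this last event has probability at most $1/r$. So the expected measure of the set of $t$ at which $u$ and $v$ are separated is at most $2c_{uv}(1+\ln N)$. Integrating (6) and taking expectations gives $C(y)\le4(1+\ln N)\,C(y')$.

*Part (ii).* In an ultrametric, $c_{uv}\le t$ is an equivalence relation. Let $\mathcal P_t$ consist of its classes. Then $uv$ is separated exactly when $t<c_{uv}$, and integrating (6) gives $C(y)\le2C(y')$.

*Part (iii).* Hougardy and Wilde [18, Lemma 1 and the proof of Theorem 1] show the following for $N=16\cdot2^r-6$. There are $N$ points in the Euclidean plane that admit a closed tour of length $N$. They also admit an ordering $v_1,\dots,v_N$ in which each $v_{m+1}$ is a nearest point to $v_m$ among $v_{m+1},\dots,v_N$, and this path has length at least $\frac N4(\log_2N-1)$.

Give $v_N$ one fair bit and the other agents nothing. Let $f(h)=Dh$, where $D$ exceeds every price. For $m<N$, let $v_m$ buy one unit to $v_{m+1}$. All levels then equal 1, and $v_N$ has no reason to buy.

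No agent other than $v_m$ pays for capacity that leaves $\{v_1,\dots,v_m\}$. So any strategy that gives $v_m$ the level $h\le1$ costs it at least $h\,c_{v_mv_{m+1}}$. Its current strategy is therefore optimal, and the profile is an NE.

Capacity $1/2$ along the closed tour also gives every agent level 1, at cost $N/2$. The cost ratio is thus at least $\frac12(\log_2N-1)$. ∎

## Appendix H: Proof of Proposition 2

Fix $i$, and order the agents with $i$ first. Let $r_j$ be the conditional entropy of $X_j$ given the variables of its predecessors. Then $\sum_jr_j=H(\mathcal N)$, and $\sum_{j\in S}r_j\le H(S)$ for all $S$.

Suppose that $i$ buys $\theta r_j$ on each link $ij$, where $0\le\theta\le1$. Every $S\ni i$ then has value at least
$$H(S)+\theta\big(H(\mathcal N)-H(S)\big)\ge H(\{i\})+\theta\big(H(\mathcal N)-H(\{i\})\big).$$
So, whatever the others do, $i$ can secure any level $h\in[H(\{i\}),H(\mathcal N)]$ at cost $c\,(h-H(\{i\}))$.

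Now let $y'$ be any network, with levels $h'_i$. By (1), $h'_i-H(\{i\})\le y'(\delta\{i\})$. In every NE we therefore have $u_i\ge f_i(h'_i)-c\,y'(\delta\{i\})$. Summing over $i$ gives
$$\sum_iu_i\ge\sum_if_i(h_i')-2c\sum_ey'_e,$$
which is the welfare of $y'$ at price $2c$. ∎
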